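\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\HH}{(\mathcal{H})}
\newcommand{\UU}{(\mathcal{U})}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\essmax}{ess\,max}

\begin{document}

\title{Optimal switching in infinite horizon without discounting: existence and the boundary at infinity}
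\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider optimal switching between $m$ modes in a general filtration, with exogenous profits and continuous nonnegative costs without free loops. We prove that the associated system of Snell envelopes has a solution on $[0,\infty)$ whenever the data are integrable on bounded intervals. No discounting and no growth condition is needed. When the costs are uniformly integrable in time, we describe all the solutions. There are at most $m$ random ``modes at infinity'', and the system is well posed for terminal values in a random convex set that is stable under minima. We determine which deterministic sets arise in this way. For two modes and bounded costs, we give an explicit necessary and sufficient condition for uniqueness.
\end{abstract}

\noindent\textbf{Keywords:} impulse control, optimal switching, infinite horizon, Snell envelope, reflected backward stochastic differential equations, boundary at infinity.

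\section{Introduction}

A firm that can operate several technologies, and pays a fee for each change, must decide when to switch and to what. Dynamic programming turns this question into a system of Snell envelopes, one for each technology, whose obstacles are built from the other components. On a bounded interval the system is solved backward from a terminal condition. On $[0,\infty)$, discounting usually supplies the condition $Y_\infty=0$. Without it, it is not clear that the system has a solution, nor what a terminal condition should be.

Hamad\`ene and Jeanblanc \cite{HJ} solved the finite horizon problem with two modes, and Djehiche et al.\ \cite{DHP} solved it with any finite number. Hu and Tang \cite{HT} and Hamad\`ene and Zhang \cite{HZ} allowed nonlinear generators. Klimsiak \cite{Kl} worked beyond the Brownian filtration.

Amami \cite[Th\'eor\`eme 5.1]{Am} constructed a continuous solution $(Y^1,Y^2)$ in infinite horizon and derived an optimal strategy from it. That theorem concerns two modes, Brownian information, bounded profits, constant costs and a discount rate $\beta>0$.

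El Asri \cite{EA}, Aazizi and Fakhouri \cite{AF} and El Asri et al.\ \cite{EFO} treated several modes on an unbounded horizon, in the last two papers with nonlinear generators. Perninge \cite{Pe} studied impulse control of functional equations. All these results rest on discounting or on integrability up to infinity.

Undiscounted problems have been studied for the long run average criterion under Markovian stability assumptions. Bayraktar et al.\ \cite{BCP} assume dissipativity, and Palczewski and Stettner \cite{PS} assume ergodicity. Uniqueness of the solution is raised as a question, for a robust Markovian model, in \cite[Remark 2.3]{BCP}.

Our contribution is to remove the hypotheses at infinity from Amami's existence theorem and to find what replaces $Y_\infty=0$. We allow $m$ modes, any filtration, and random continuous nonnegative costs without free loops.
\begin{itemize}
\item If the data are integrable on bounded intervals, a solution exists, whatever the growth of profits and costs (Theorem \ref{exist}).
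\item If moreover the costs are uniformly integrable in time, there are $\nu\le m$ random modes at infinity. Up to a common martingale, the solutions are parametrized by terminal values in a random convex set $\Pi\subset\R^\nu$. Uniqueness holds if and only if $\nu=1$. This is our main result (Theorem \ref{main}). It covers constant costs with any $\beta\ge0$.
\item Every deterministic set with the properties that we establish for $\Pi$ does occur (Theorem \ref{real}). In particular $\Pi$ need not be a polyhedron, unlike the set of terminal values at a finite horizon.
\item For two modes and bounded costs, uniqueness is decided by an explicit condition on the data (Theorem \ref{two}).
\end{itemize}
As in Amami's theorem, the profit rates are given processes. We do not treat nonlinear generators or a state whose dynamics depend on the strategy.

Several ideas come from elsewhere. The bound $\nu\le m$ is an analogue of Blackwell's theorem on nonhomogeneous finite Markov chains \cite{Bl}. Convex sets stable under minima describe the eigenvectors of a single convex monotone homogeneous map of $\R^m$, by a theorem of Akian and Gaubert \cite{AG}. That theorem and the deterministic boundary theory of \cite{AGW} are the closest models for Theorem \ref{main}. Good strategies go back to Gale \cite{Ga}, and our cost at infinity imitates the Peierls barrier \cite{Ma}. The existence proof combines decreasing sets of continuation values, familiar in stochastic games \cite{MP}, with the Mittag-Leffler argument for inverse limits.

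Section \ref{model} describes the model. Section \ref{snell} relates the Snell system to strategies. Section \ref{bsde} solves the equations without terminal condition and constructs the modes at infinity. Section \ref{existe} contains the main result and its complements.

\section{Presentation of the model}\label{model}

Let $(\Omega,\F,(\F_t)_{t\ge0},\PP)$ satisfy the usual conditions. Put $\F_\infty=\sigma(\bigcup_t\F_t)$ and $\EE_t=\EE[\,\cdot\,|\F_t]$. For a vector $x$, put $|x|=\max_i|x^i|$ and $\osc x=\max_ix^i-\min_ix^i$. We write $\one=(1,\dots,1)$, and inequalities and minima of vectors are componentwise. The symbol $\essmax$ denotes an essential supremum that is attained.

The set of modes is $I=\{1,\dots,m\}$, with $m\ge2$. Mode $i$ yields profit at rate $f^i_t$, and a switch from $i$ to $j$ at time $t$ costs $c_{ij}(t)$. Any discount factor is included in these processes. With $\bar c_t=\max_{i,j}c_{ij}(t)$, our standing hypothesis is
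\[
\HH\ \left\{\begin{array}{l}
f\text{ is progressively measurable;}\\
c_{ij}\text{ is adapted, continuous and nonnegative, and }c_{ii}=0;\\
\EE\big[\int_0^T|f_t|\,dt+\sup_{t\le T}\bar c_t\big]<\infty\text{ for every }T<\infty;\\
c_{i_1i_2}(t)+\dots+c_{i_ki_1}(t)>0\text{ for all $t$, $k\ge2$ and distinct }i_1,\dots,i_k.
\end{array}\right.
\]
For the description of all solutions we shall add
\[
\UU\qquad\text{the family }(\bar c_t)_{t\ge0}\text{ is uniformly integrable.}
\]

\begin{defn}
A \emph{strategy} starting at a deterministic time $s$ is a sequence $\alpha=(\tau_k,\zeta_k)_{k\ge0}$. Here $s=\tau_0\le\tau_1\le\dots\le\infty$ are stopping times, and $\zeta_k$ is an $\F_{\tau_k}$-measurable mode. We put $\alpha_t=\zeta_k$ on $[\tau_k,\tau_{k+1})$ and
\[
C_t(\alpha)=\sum_{k\ge1}c_{\zeta_{k-1}\zeta_k}(\tau_k)1_{\{\tau_k\le t\}},\qquad
J_t(\alpha)=\int_s^tf_r^{\alpha_r}\,dr-C_t(\alpha).
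\]
The strategy is \emph{admissible} if $\tau_k\to\infty$ and $\EE C_T(\alpha)<\infty$ for all $T$. The set of admissible strategies starting at $s$ with $\zeta_0=i$ is $\A_s^i$.
\end{defn}

We shall also use the following notions.
\begin{itemize}
\item $\Q_t=\{\xi\in L^1(\F_t;\R^m):\ \xi^i\ge\xi^j-c_{ij}(t)\text{ for all }i,j\}$. This set is closed, convex and stable under minima. It contains $0$, and its elements satisfy $\osc\xi\le\bar c_t$.
\item A subset of $L^1(\mathcal G;\R^m)$, normed by $\|x\|=\EE|x|$, is \emph{decomposable} if it contains $1_Ex+1_{E^c}y$ whenever it contains $x,y$ and $E\in\mathcal G$.
\end{itemize}

\section{Snell envelope}\label{snell}

We use the following classical facts \cite[Chapter II]{EK}.

\begin{thm}\label{classical}
Let $U$ be adapted, c\`adl\`ag and of class (D) on $[s,T]$. Its Snell envelope $Z$ is the smallest c\`adl\`ag supermartingale above $U$. It is of class (D), and $Z_T=U_T$. The predictable increasing process $A$ in the Doob--Meyer decomposition $Z=M-A$ satisfies $\int_s^T(Z_{t-}-U_{t-})\,dA_t=0$.
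\end{thm}

For an $\R^m$-valued process $Y$, put $O^i_t(Y)=\max_{j\ne i}(Y^j_t-c_{ij}(t))$.

\begin{defn}
A \emph{solution} on $[s,T]$, or on $[s,\infty)$, is an adapted c\`adl\`ag process $Y$ with $Y_s$ integrable such that, for each $i$,
\begin{equation}\label{system}
\left\{\begin{array}{l}
Y^i_t=Y^i_s-\int_s^tf^i_r\,dr-K^i_t+M^i_t,\\[1mm]
Y^i_t\ge O^i_t(Y),\qquad (Y^i_t-O^i_t(Y))\,dK^i_t=0.
\end{array}\right.
\end{equation}
Here $M^i$ is a martingale, $K^i$ is adapted, continuous and nondecreasing, $\EE K^i_t<\infty$, and $M^i_s=K^i_s=0$. When no interval is named, it is $[0,\infty)$.
\end{defn}

In a Brownian filtration every solution is continuous. By optional sampling, a solution satisfies the Snell system
\begin{equation}\label{snellsys}
Y^i_t=\esssup_{t\le\theta\le T}\EE_t\Big[\int_t^\theta f^i_r\,dr+O^i_\theta(Y)1_{\{\theta<T\}}+Y^i_T1_{\{\theta=T\}}\Big],\qquad t\le T<\infty.
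\end{equation}
The supremum is over stopping times, and it is attained at the first contact with the obstacle, capped at $T$.

If $Y$ is a solution and $N$ is a real martingale, then $Y+N\one$ is a solution. We say that \emph{uniqueness holds} if any two solutions differ by such a common martingale.

The \emph{loss} of a strategy with respect to a solution $Y$ is the nonnegative nondecreasing process
\[
L^Y_t(\alpha)=\sum_j\int_s^t1_{\{\alpha_r=j\}}\,dK^j_r+\sum_{k\ge1}\big(Y^{\zeta_{k-1}}_{\tau_k}-Y^{\zeta_k}_{\tau_k}+c_{\zeta_{k-1}\zeta_k}(\tau_k)\big)1_{\{\tau_k\le t\}}.
\]
The \emph{ray} of $Y$ from $(s,\zeta_0)$ is the strategy given by
\[
\tau_{k+1}=\inf\{t\ge\tau_k:\ Y_t^{\zeta_k}=O_t^{\zeta_k}(Y)\},\qquad\inf\emptyset=\infty,
\]
where $\zeta_{k+1}$ is the least $j\ne\zeta_k$ attaining the maximum in $O^{\zeta_k}_{\tau_{k+1}}(Y)$.

\begin{pro}\label{verif}
Let $Y$ be a solution on $[s,T]$. For every admissible $\alpha$ starting at $s$, the loss $L^Y_T(\alpha)$ is integrable and
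\[
X_t=J_t(\alpha)+Y_t^{\alpha_t}+L_t^Y(\alpha)
\]
is a martingale with $X_s=Y_s^{\zeta_0}$. The rays of $Y$ are admissible and have zero loss.
\end{pro}

\begin{proof}
Let $\alpha^{(n)}$ be $\alpha$ with $\tau_{n+1},\tau_{n+2},\dots$ replaced by $\infty$. For this strategy, \eqref{system} gives
\[
X^{(n)}_t=Y_s^{\zeta_0}+\sum_{k=0}^n\big(M^{\zeta_k}_{\tau_{k+1}\wedge t}-M^{\zeta_k}_{\tau_k\wedge t}\big),
\]
which is a martingale. Hence
\begin{equation}\label{LC}
\big|\EE L^Y_T(\alpha^{(n)})-\EE C_T(\alpha^{(n)})\big|\le\EE\Big[|Y_s|+|Y_T|+\int_s^T|f_r|\,dr\Big].
\end{equation}
If $\alpha$ is admissible, Fatou's lemma gives $\EE L^Y_T(\alpha)<\infty$. Since $L^Y_T(\alpha^{(n)})\le L^Y_T(\alpha)+\sum_jK^j_T$, dominated convergence gives $X_t^{(n)}\to X_t$ in $L^1$.

For a ray, right continuity shows that each switch takes place at a contact time, so it adds nothing to the loss. Also $K^{\zeta_k}$ is constant on $[\tau_k,\tau_{k+1}\wedge T]$. Thus $L_T^Y(\alpha^{(n)})\le\sum_jK_T^j$, and \eqref{LC} gives $\EE C_T(\alpha)<\infty$. Suppose that $\tau_k\uparrow\tau\le T$ and the total cost is finite. Then $c_{ij}(\tau)=0$ for every pair $(i,j)$ used infinitely often. These pairs contain a loop, contrary to $\HH$.
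\end{proof}

The next statement is of a standard kind \cite{DHP,Kl}. The Appendix proves it under our hypotheses.

\begin{pro}\label{finite}
For $\xi\in\Q_T$ there is a unique solution on $[s,T]$ with $Y_T=\xi$. Its initial value $\Gamma_{s,T}\xi:=Y_s\in\Q_s$ is given by
\begin{equation}\label{bellman}
(\Gamma_{s,T}\xi)^i=\essmax_{\alpha\in\A^i_s}\EE_s\big[J_T(\alpha)+\xi^{\alpha_T}\big].
\end{equation}
\end{pro}

It follows that $\Gamma_{s,t}\Gamma_{t,T}=\Gamma_{s,T}$. Moreover $\Gamma_{s,T}$ is monotone and convex, and it commutes with pasting along events of $\F_s$. For real $\eta\in L^1(\F_T)$,
\begin{equation}\label{props}
\Gamma_{s,T}(\xi+\eta\one)=\Gamma_{s,T}\xi+(\EE_s\eta)\one,\qquad
|\Gamma_{s,T}\xi-\Gamma_{s,T}\xi'|\le\EE_s|\xi-\xi'|.
\end{equation}
Solutions on $[0,\infty)$ correspond exactly to sequences $Y_n\in\Q_n$, $n\in\mathbb N$, such that $Y_n=\Gamma_{n,n+1}Y_{n+1}$.

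\section{Reflected backward SDEs}\label{bsde}

\subsection{Equations without terminal condition}

\begin{thm}\label{exist}
Assume only $\HH$.
\begin{itemize}
\item[i/] The system \eqref{system} has a solution on $[0,\infty)$.
\item[ii/] Let $\hat\alpha$ be the ray of a solution from $(0,i)$. For every $\alpha\in\A_0^i$ and every bounded stopping time $\sigma$,
\[
\EE\big[J_\sigma(\alpha)-c_{\alpha_\sigma\hat\alpha_\sigma}(\sigma)\big]\le\EE J_\sigma(\hat\alpha).
\]
\item[iii/] For each integer $n$, with the infimum taken over all solutions,
\[
\lim_{N\to\infty}\ \sup_{\xi\in\Q_N}\ \inf_Y\ \EE\osc(\Gamma_{n,N}\xi-Y_n)=0.
\]
\end{itemize}
\end{thm}

By ii/, no modification on a bounded interval improves $\hat\alpha$. This is finite optimality in the sense of Halkin \cite{Ha}.

The differences between components of finite horizon solutions are only weakly compact in $L^1$, and $\Gamma_{s,T}$ need not be weakly continuous. We therefore first prove a lemma in which decomposability takes the place of compactness.

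\begin{lem}\label{ML}
For $n\ge0$, let $B_n\subset L^1(\F_n;\R^m)$ be nonempty, closed, decomposable and dominated by an integrable variable. Let $\Phi_n:B_{n+1}\to B_n$ be $2$-Lipschitz and commute with pasting along events of $\F_n$. Then the set $\mathcal Z$ of sequences $z_n\in B_n$ with $z_n=\Phi_nz_{n+1}$ for all $n$ is nonempty, and for each $n$,
\[
\lim_{N\to\infty}\ \sup_{x\in B_N}\ \inf_{z\in\mathcal Z}\|\Phi_n\cdots\Phi_{N-1}x-z_n\|=0.
\]
\end{lem}

\begin{proof}
For $N>n$, let $A_n^N$ be the closure of $\Phi_n\cdots\Phi_{N-1}B_N$. These sets are nonempty and decomposable, and they decrease with $N$. Put $A_n=\bigcap_NA_n^N$.

\emph{Step 1. The set $A_n$ is nonempty, and $\delta_n^N:=\sup_{x\in A_n^N}\dist(x,A_n)\to0$.}
Take any $x_N\in A_n^N$, $N>n$, and put $r_N=\liminf_k|x_k-x_N|$. For almost every $\omega$ the sequence $x_k(\omega)$ is bounded in $\R^m$, and $r_N(\omega)$ is the distance from $x_N(\omega)$ to its set of cluster points. Hence $r_N\to0$ almost surely, and in $L^1$ by domination.

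Fix $N$. There are increasing $\F_n$-measurable indices $k_l\ge l$ such that $x_{k_l}$ converges almost surely to some $z$ with $|z-x_N|=r_N$. To obtain them, first extract a measurable subsequence realizing the lower limit $r_N$. Then extract $m$ more times to realize the lower limit of each coordinate.

The variable $x_{k_l}=\sum_{k\ge l}x_k1_{\{k_l=k\}}$ lies in $A_n^l$, by decomposability, domination and closedness. Therefore $z\in A_n$ and $\dist(x_N,A_n)\le\EE r_N$. Since the $x_N$ were arbitrary, Step 1 follows.

\emph{Step 2. Every $x\in A_n$ is in the closure of $\Phi_nA_{n+1}$.}
For each $N>n+1$, $x$ is in the closure of $\Phi_nA_{n+1}^N$. Thus $\dist(x,\Phi_nA_{n+1})\le2\delta^N_{n+1}\to0$.

\emph{Step 3.} Let $x_n\in A_n$ and $\eps>0$. By Step 2, choose successively $x_{k+1}\in A_{k+1}$, $k\ge n$, with $\|\Phi_kx_{k+1}-x_k\|\le\eps4^{-k}$. For $k\ge\max(j,n)$, put $x_j^k=\Phi_j\cdots\Phi_{k-1}x_k$. Then
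\[
\|x_j^{k+1}-x_j^k\|\le2^{k-j}\eps4^{-k}\le\eps2^{-k}.
\]
The limits $z_j=\lim_kx_j^k$ form an element of $\mathcal Z$, and $\|z_n-x_n\|\le2\eps$. Together with Step 1, this proves both assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
Put $\pi x=x-x^1\one$, $B_n=\{\xi\in\Q_n:\xi^1=0\}$ and $\Phi_n=\pi\Gamma_{n,n+1}$. The set $B_n$ is dominated by $\bar c_n$, and Lemma \ref{ML} applies. For $z\in\mathcal Z$, put
\[
\ell_n=(\Gamma_{n,n+1}z_{n+1})^1,\qquad Y_n=z_n-\sum_{k<n}\ell_k\one.
\]
Since $\ell_n$ is $\F_n$-measurable, \eqref{props} gives
\[
\Gamma_{n,n+1}Y_{n+1}=z_n+\ell_n\one-\sum_{k\le n}\ell_k\one=Y_n.
\]
This proves i/. By \eqref{props} we also have $\pi\Gamma_{n,N}=\Phi_n\cdots\Phi_{N-1}\pi$, so the lemma gives iii/.

Finally, Proposition \ref{verif} yields
\[
\EE[J_\sigma(\alpha)+Y_\sigma^{\alpha_\sigma}]\le\EE Y_0^i=\EE[J_\sigma(\hat\alpha)+Y_\sigma^{\hat\alpha_\sigma}].
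\]
Since $Y_\sigma^{\alpha_\sigma}\ge Y_\sigma^{\hat\alpha_\sigma}-c_{\alpha_\sigma\hat\alpha_\sigma}(\sigma)$, ii/ follows.
\end{proof}

\begin{cor}\label{forget}
Under $\HH$, uniqueness holds if and only if, for every integer $n$,
\begin{equation}\label{turnpike}
\lim_{N\to\infty}\ \sup_{\xi,\xi'\in\Q_N}\EE\osc(\Gamma_{n,N}\xi-\Gamma_{n,N}\xi')=0.
\end{equation}
In particular, it holds if $\EE\bar c_T\to0$.
\end{cor}

\begin{proof}
Uniqueness and Theorem \ref{exist} iii/ imply \eqref{turnpike}. Conversely, under \eqref{turnpike} two solutions satisfy $Y_n-Y'_n=\eta_n\one$ for all $n$, with $\eta_n$ real. Then $Y_t-Y'_t=(\EE_t\eta_n)\one$ for $t\le n$, by \eqref{props}. Lastly, \eqref{props} applied to $\pi\xi$ and $\pi\xi'$ bounds the supremum in \eqref{turnpike} by $4\EE\bar c_N$.
\end{proof}

\begin{rem}
The setting of \cite{Am} is that of two modes, with profits $e^{-\beta t}f(i,X^i_t)$, $f$ bounded, constant costs multiplied by $e^{-\beta t}$, and $\beta>0$. Uniqueness then holds. Since $|\Gamma_{t,T}0|\le\|f\|_\infty e^{-\beta t}/\beta$, \eqref{props} shows that $\Gamma_{t,T}0$ converges as $T\to\infty$ to a solution with the same bound. Letting $T\to\infty$ in \eqref{snellsys} gives the equations of \cite[Th\'eor\`eme 5.1]{Am}, with $Y_\infty=0$. Theorem \ref{exist} ii/ gives the optimality of the ray.
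\end{rem}

\subsection{The modes at infinity}

In this subsection we assume $\HH$ and $\UU$. Fix a solution $Y^\circ$, and write $L^\circ$ for its loss. Let $\Sol$ be the set of solutions $Y$ such that
\[
D_t:=Y_t-Y^\circ_t,\qquad t\ge0,
\]
is uniformly integrable. By \eqref{props}, it suffices to check this at integer times.

\begin{defn}
An admissible strategy $\alpha$ starting at $s$ is \emph{good} if its regret $R_T(\alpha)=\EE[(\Gamma_{s,T}0)^{\zeta_0}-J_T(\alpha)]$ is bounded in $T$.
\end{defn}

\begin{lem}\label{good}
(i) For any solution $Y$, an admissible $\alpha$ is good if and only if $\EE L^Y_\infty(\alpha)<\infty$. In particular, the rays of all solutions are good.

(ii) For $Y\in\Sol$ and $\alpha$ good, $\phi^Y(\alpha):=\lim_{t\to\infty}D_t^{\alpha_t}$ exists almost surely and in $L^1$. Moreover,
\begin{equation}\label{repr}
D^i_s=\essmax_{\alpha\in\A^i_s\ \mathrm{good}}\EE_s\big[\phi^Y(\alpha)-L^\circ_\infty(\alpha)\big],
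\end{equation}
and the ray of $Y$ attains the maximum.
\end{lem}

\begin{proof}
(i) By \eqref{props} and Proposition \ref{verif}, both $\EE(\Gamma_{s,T}0)^{\zeta_0}$ and $\EE[J_T(\alpha)+L^Y_T(\alpha)]$ are within $\EE\bar c_T$ of $\EE[Y_s^{\zeta_0}-Y_T^1]$. So $|R_T(\alpha)-\EE L^Y_T(\alpha)|\le2\EE\bar c_T$, which is bounded.

(ii) By Proposition \ref{verif}, $D_t^{\alpha_t}+L_t^Y(\alpha)-L_t^\circ(\alpha)$ is a martingale. It is uniformly integrable by (i). Thus the limit exists, and for good $\alpha\in\A_s^i$,
\[
D_s^i=\EE_s\big[\phi^Y(\alpha)+L^Y_\infty(\alpha)-L^\circ_\infty(\alpha)\big].
\]
Finally $L^Y_\infty(\alpha)\ge0$, with equality for the ray.
\end{proof}

\begin{pro}\label{boundary}
There is an $\F_\infty$-measurable $\nu\in\{1,\dots,m\}$, and for each good $\alpha$ an $\F_\infty$-measurable $b(\alpha)\in\{1,\dots,\nu\}$, with the following properties.
\begin{itemize}
\item[i/] For some sequence $(\gamma^k)$ of good strategies, $\{b(\gamma^k):k\ge1\}=\{1,\dots,\nu\}$ almost surely.
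\item[ii/] Each $Y\in\Sol$ has a \emph{trace}: an integrable $\F_\infty$-measurable $\phi^Y\in\R^\nu$ such that $\phi^Y(\alpha)=\phi^Y_{b(\alpha)}$ almost surely, for every good $\alpha$. It satisfies $\osc\phi^Y\le2\liminf_t\bar c_t$.
\item[iii/] There are countably many traces which almost surely separate the points of $\{1,\dots,\nu\}$.
\end{itemize}
\end{pro}

We call $1,\dots,\nu$ the \emph{modes at infinity}, and $b(\alpha)$ the one in which $\alpha$ ends. The proof needs one more lemma. For $w$ with $Y^\circ_N+w\in\Q_N$, put $S_{n,N}w=\Gamma_{n,N}(Y^\circ_N+w)-Y_n^\circ$. Propositions \ref{verif} and \ref{finite} give
\begin{equation}\label{S}
(S_{n,N}w)^i=\essmax_{\eta\in\A_n^i}\EE_n\big[w^{\eta_N}-L_N^\circ(\eta)\big].
\end{equation}
Call a uniformly integrable sequence $(V_n)_{n\in\mathbb N}$ \emph{excessive} if $Y_n^\circ+V_n\in\Q_n$ and $V_n\ge S_{n,n+1}V_{n+1}$ for all $n$.

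\begin{lem}\label{excessive}
If $V$ is excessive, then $v(\alpha)=\lim_nV_n^{\alpha_n}$ exists almost surely for every good $\alpha$. There is $Y\in\Sol$ such that $\phi^Y(\alpha)=v(\alpha)$ for every good $\alpha$.
\end{lem}

\begin{proof}
Apply \eqref{S} to the continuation of $\alpha$ after time $n$. For $n$ beyond the starting time, it shows that $V_n^{\alpha_n}-L_n^\circ(\alpha)$ is a supermartingale. It is uniformly integrable, so $v(\alpha)$ exists almost surely and in $L^1$.

The variables $S_{n,N}V_N$ decrease with $N$. They form a uniformly integrable family in $(n,N)$, because $|S_{n,N}V_N|\le\EE_n|V_N|$. So they converge in $L^1$ as $N\to\infty$, and the limits $D_n\le V_n$ are uniformly integrable. By \eqref{props}, $D_n=S_{n,n+1}D_{n+1}$. Thus $Y_n^\circ+D_n$ defines an element $Y$ of $\Sol$. By \eqref{S} again,
\[
V_n^{\alpha_n}\ge D_n^{\alpha_n}\ge\EE_n\big[v(\alpha)-L_\infty^\circ(\alpha)\big]+L_n^\circ(\alpha).
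\]
Both bounds tend to $v(\alpha)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{boundary}]
\emph{Step 1. A switching cost at infinity.}
Let $\gamma$ be good. Say that $\eta$ \emph{joins} $\gamma$ if, for some deterministic $N$, we have $\eta_N=\gamma_N$ and the two strategies make the same switches after $N$. An admissible $\eta$ that joins $\gamma$ is good. Put
\[
h_n^i=\essinf\big\{\EE_nL^\circ_\infty(\eta):\ \eta\in\A_n^i\text{ joins }\gamma\big\}.
\]
This variable is integrable. For $n$ beyond the starting time of $\gamma$, an immediate switch to $\gamma_n$ gives $0\le h^i_n\le2\bar c_n+\EE_nL_\infty^\circ(\gamma)$. Hence $(h_n)$ is uniformly integrable.

The strategies in the infimum can be pasted along events of $\F_n$. So $h_n^i$ is the decreasing limit along a sequence of them. Prefixing such strategies with an immediate switch, or with an arbitrary $\eta\in\A_n^i$ run on $[n,n+1]$, gives
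\[
h_n^i\le Y_n^{\circ,i}-Y_n^{\circ,j}+c_{ij}(n)+h_n^j,\qquad
h_n^i\le\EE_n\big[L^\circ_{n+1}(\eta)+h_{n+1}^{\eta_{n+1}}\big].
\]
These inequalities say that $-h$ is excessive. For good $\alpha$, define
\[
d(\alpha,\gamma)=\lim_nh_n^{\alpha_n}\ge0.
\]
We have $d(\gamma,\gamma)=0$, since $h_n^{\gamma_n}\le\EE_nL^\circ_\infty(\gamma)-L^\circ_n(\gamma)\to0$. Lemma \ref{excessive} provides $Y^\gamma\in\Sol$ with $\phi^{Y^\gamma}(\alpha)=-d(\alpha,\gamma)$ for every good $\alpha$.

For any $Y\in\Sol$, \eqref{repr} gives $D_n^i\ge\EE_n\phi^Y(\gamma)-h_n^i$. Taking $i=\alpha_n$ and letting $n\to\infty$, we get
\begin{equation}\label{dual}
\phi^Y(\gamma)-\phi^Y(\alpha)\le d(\alpha,\gamma),\qquad\text{with equality for }Y=Y^\gamma.
\end{equation}
Applied to $Y^\gamma$ and a pair $(\alpha,\eta)$ of good strategies, \eqref{dual} gives $d(\alpha,\gamma)\le d(\alpha,\eta)+d(\eta,\gamma)$. Put $\rho(\alpha,\gamma)=d(\alpha,\gamma)+d(\gamma,\alpha)$. The equality case of \eqref{dual} shows that
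\begin{equation}\label{meet}
\rho(\alpha,\gamma)=0\quad\text{a.s.\ on }\{\alpha_t=\gamma_t\text{ for arbitrarily large }t\}.
\end{equation}

\emph{Step 2. There are at most $m$ classes.}
On any sequence $(\gamma^k)$ of good strategies, $\rho$ is almost surely a pseudometric. Let $\nu$ be the number of classes of the relation $\rho=0$. Among any $m+1$ strategies, two are in the same mode at infinitely many integer times. Hence $\nu\le m$ by \eqref{meet}.

Enlarging the sequence does not decrease $\nu$, and countably many sequences can be merged into one. We can therefore choose $(\gamma^k)$ to maximize $\EE\nu$. Number the classes $1,\dots,\nu$ in order of first appearance. By maximality, adding a good strategy $\alpha$ almost surely creates no new class. Let $b(\alpha)$ be the number of its class. This gives i/.

\emph{Step 3. Traces.}
By \eqref{dual}, $\phi^Y(\alpha)=\phi^Y(\gamma)$ on $\{\rho(\alpha,\gamma)=0\}$. So the variables $\phi^Y(\gamma^k)$ define the trace. The bound on its oscillation follows from $\osc D_t\le2\bar c_t$. It is integrable because $\phi^Y(\gamma^1)$ is, and $\liminf_t\bar c_t$ is by Fatou's lemma. This proves ii/. On $\{\rho(\gamma^k,\gamma^l)>0\}$, the trace of $Y^{\gamma^k}$ or that of $Y^{\gamma^l}$ separates $b(\gamma^k)$ from $b(\gamma^l)$. This proves iii/.
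\end{proof}

\section{Existence and description of $(Y^1,\dots,Y^m)$}\label{existe}

Call a set $\Pi\subset\R^k$ a \emph{terminal domain} if
\begin{itemize}
\item it is closed and convex, contains $0$ and has nonempty interior;
\item it is stable under minima, and $\Pi+\R\one=\Pi$;
\item $\osc$ is bounded on $\Pi$.
\end{itemize}
Here is the main result.

\begin{thm}\label{main}
Assume $\HH$ and $\UU$. Let $Y^\circ$ be a solution, which exists by Theorem \ref{exist}, and let $\nu\le m$ and $b(\cdot)$ be as in Proposition \ref{boundary}. There is an $\F_\infty$-measurable random closed set $\Pi\subset\R^\nu$, almost surely a terminal domain, such that the following hold.
\begin{itemize}
\item[i/] Every solution is of the form $Y+N\one$, with $Y\in\Sol$ and $N$ a real martingale.
\item[ii/] Let $\phi\in\R^\nu$ be $\F_\infty$-measurable and integrable. There is $Y\in\Sol$ satisfying the terminal condition
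\begin{equation}\label{terminal}
\lim_{t\to\infty}(Y_t-Y_t^\circ)^{\alpha_t}=\phi_{b(\alpha)}\quad\text{a.s., for every good }\alpha,
\end{equation}
if and only if $\phi\in\Pi$ almost surely.
\item[iii/] This $Y$ is unique in $\Sol$, and
\begin{equation}\label{poisson}
Y_t^i=Y_t^{\circ,i}+\essmax_{\alpha\in\A_t^i\ \mathrm{good}}\EE_t\big[\phi_{b(\alpha)}-L^\circ_\infty(\alpha)\big].
\end{equation}
The ray of $Y$ attains the maximum. If $Y'$ corresponds to $\phi'$, then $|Y_t-Y'_t|\le\EE_t|\phi-\phi'|$.
\item[iv/] Uniqueness holds if and only if $\nu=1$ almost surely.
\end{itemize}
\end{thm}

We use a theorem of Hiai and Umegaki \cite[Theorem 3.1 and Lemma 1.1]{HU}. A nonempty closed decomposable subset $\mathcal R$ of $L^1(\mathcal G;\R^m)$ is the set of all integrable selections of a $\mathcal G$-measurable random closed set $\Pi$. Moreover, $\Pi$ is almost surely the closure of $\{\phi^k:k\ge1\}$ for some sequence $(\phi^k)$ in $\mathcal R$.

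\begin{proof}
i/ Let $Y'$ be a solution and let $\alpha$ be the ray of $Y^\circ$ from $(0,1)$. By Proposition \ref{verif}, $N_t=(Y'_t-Y^\circ_t)^{\alpha_t}+L_t^{Y'}(\alpha)$ is a martingale. We have
\[
|Y'_t-N_t\one-Y_t^\circ|\le2\bar c_t+L_\infty^{Y'}(\alpha).
\]
So $Y'-N\one\in\Sol$, by $\UU$ and Lemma \ref{good}(i).

iii/ Condition \eqref{terminal} says that $\phi$ is the trace of $Y$. Thus \eqref{poisson} is \eqref{repr}. It implies the estimate, and hence that $Y$ is unique.

ii/ Let $\mathcal R$ be the set of all traces. We view it in $L^1(\F_\infty;\R^m)$ by adding $m-\nu$ zero coordinates. It contains $0$, the trace of $Y^\circ$.

\emph{The set $\mathcal R$ is closed.} Suppose that the traces of $Y^{(k)}=Y^\circ+D^{(k)}$ converge to $\phi$ in $L^1$. By iii/, $D^{(k)}_n$ converges in $L^1$ to some $D_n$, uniformly in $n$. Then $(D_n)$ is uniformly integrable and $D_n=S_{n,n+1}D_{n+1}$. By the uniformity, $D_n^{\alpha_n}\to\phi_{b(\alpha)}$ in $L^1$ for every good $\alpha$. Hence $\phi\in\mathcal R$.

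\emph{The set $\mathcal R$ is decomposable.} Let $Y,Y'\in\Sol$ and $E\in\F_n$. The process $1_EY+1_{E^c}Y'$ is a solution on $[n,\infty)$. Extend it to $[0,n]$ by Proposition \ref{finite}. The result lies in $\Sol$ and has trace $1_E\phi^Y+1_{E^c}\phi^{Y'}$. Every event of $\F_\infty$ can be approximated in probability by events of $\bigcup_n\F_n$, so closedness gives the claim.

The theorem of Hiai and Umegaki now provides $\Pi$ and proves ii/.

\emph{The set $\Pi$ is a terminal domain.} Let $Y^\circ+D$ and $Y^\circ+D'$ belong to $\Sol$. Since $\Gamma_{n,n+1}$ is convex and monotone, the sequences $(D_n+D_n')/2$ and $D_n\wedge D'_n$ are excessive. By Lemma \ref{excessive}, $\mathcal R$ is stable under midpoints and minima. It is also stable under adding rational multiples of $\one\in\R^\nu$. Apply these facts to a sequence in $\mathcal R$ that is almost surely dense in $\Pi$. They show that $\Pi$ is almost surely convex, stable under minima and invariant under $\R\one$. Also $\osc\le2\liminf_t\bar c_t<\infty$ on $\Pi$.

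Fix $\omega$ outside a null set. Let $H$ be the linear span of $\Pi$, which is its affine hull because $0\in\Pi$. Let $p$ be in the relative interior of $\Pi$. For $u,v\in H$ and small $\eps>0$,
\[
p+\eps(u\wedge v)=(p+\eps u)\wedge(p+\eps v)\in\Pi,
\]
so $u\wedge v\in H$. Thus $H$ is a vector sublattice of $\R^\nu$ containing $\one$. It separates points by Proposition \ref{boundary} iii/. Hence $H=\R^\nu$, and $\Pi$ has nonempty interior.

iv/ If $\nu=1$, any $Y\in\Sol$ has the same trace as $Y^\circ_t+(\EE_t\phi^Y)\one$, so the two are equal. With i/, this gives uniqueness. Conversely, if uniqueness holds, every trace is a random multiple of $\one$. Proposition \ref{boundary} iii/ then forces $\nu=1$.
\end{proof}

\begin{rem}
(a) The number $\nu$ does not depend on $Y^\circ$. Indeed, by \eqref{dual} and i/, $\rho(\alpha,\gamma)$ is the essential supremum, over all pairs of solutions, of
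\[
\lim_{t\to\infty}\big[(Y_t-Y'_t)^{\gamma_t}-(Y_t-Y'_t)^{\alpha_t}\big].
\]

(b) The value $\nu=m$ occurs. For $f=0$ and constant positive costs, all small constant vectors are solutions, and they separate the $m$ constant strategies.

(c) Hypothesis $\UU$ cannot be weakened to $\sup_t\EE\bar c_t<\infty$. Take $m=2$, $f=0$ and $c_{12}=c_{21}=1+Z$, where $Z_t=\exp(W_t-t/2)$ for a Brownian motion $W$. Both $Y^\circ=(0,0)$ and $Y=(0,Z)$ are solutions, and both tend to $0$. No common martingale makes their difference uniformly integrable.
\end{rem}

The next theorem shows that the geometric description of $\Pi$ cannot be improved. The construction lets the firm enter a lottery over modes at arbitrarily late times. The resulting constraints have the form of those in switching with controlled randomisation \cite{BCR}.

\begin{thm}\label{real}
Let $\Pi_0\subset\R^k$ be a terminal domain. There is a problem satisfying $\HH$ with $k+1$ modes, a Brownian filtration and bounded data, and a solution $Y^\circ$, such that almost surely $\nu=k$ and, with a suitable numbering, $\Pi=\Pi_0$.
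\end{thm}

For example, $\Pi$ can be the non-polyhedral set
\[
\{x\in\R^3:\ \osc x\le3,\ x_1\ge\log(e^{x_2}+e^{x_3})-1\}.
\]

\begin{proof}
\emph{Step 1. Inequalities for $\Pi_0$.}
Choose $R>\sup_{\Pi_0}\osc$, and put
\[
G_a(x)=\min\{y_a:\ y\in\Pi_0,\ y\ge x\},\qquad1\le a\le k.
\]
The minimum is attained because $\Pi_0$ is closed with bounded oscillation. By stability under minima, $x\in\Pi_0$ if and only if $G_a(x)\le x_a$ for every $a$.

The function $G_a$ is convex and nondecreasing, with $G_a(x+r\one)=G_a(x)+r$ and $G_a(0)=0$. It is therefore the supremum of countably many functions $p\cdot x-\kappa$, with $p$ a probability vector and $\kappa\ge0$. When $\osc x\le R$, the inequality $x_a\ge p\cdot x-\kappa$ is automatic for $\kappa\ge R$. Hence
\begin{equation}\label{halfspaces}
\Pi_0=\{x:\ \osc x\le R,\ \ x_{a_n}\ge p_n\cdot x-\kappa_n\text{ for all }n\ge0\}
\end{equation}
for some triples $(a_n,p_n,\kappa_n)$ with $\kappa_n\in[0,R]$. We list each triple infinitely often.

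\emph{Step 2. The data.}
The modes are $1,\dots,k$ and one more, denoted $*$. Let $j_n\in\{1,\dots,k\}$ be a function of $W_{4n+2}-W_{4n+1}$ with law $p_n$. All costs between distinct modes equal $R$, except that
\begin{align*}
c_{a_n*}(t)&=\kappa_n+(R-\kappa_n)\,|2(t-4n)-1|&&\text{on }[4n,4n+1],\\
c_{*j_n}(t)&=R\,|t-4n-3|&&\text{on }[4n+2,4n+4].
\end{align*}
All profits vanish, except that $f^*=-R$ on the intervals $[4n+3,4n+4]$. At each time at most one cost between distinct modes differs from $R$, so $\HH$ holds.

\emph{Step 3. Explicit solutions.}
For $x\in\Pi_0$, put $Y^a\equiv x_a$ for $a\le k$. With $O^*_t=\max_a(x_a-c_{*a}(t))$, put
\[
Y^*_t=\begin{cases}\EE_t\,x_{j_n}&\text{on }[4n,4n+3],\\
\max\{O^*_t,\ p_{n+1}\cdot x-R(4n+4-t)\}&\text{on }[4n+3,4n+4].\end{cases}
\]
Since $\osc x<R$, this process is continuous and $O^*\le Y^*\le\max_ax_a$. It is a martingale on the first interval. On the second, $Y^*_t-Rt$ is nonincreasing, and it is locally constant where $Y^*>O^*$. The constraints $x_a\ge Y^*-c_{a*}$ hold by \eqref{halfspaces}, because $Y^*=p_n\cdot x$ on $[4n,4n+1]$. Thus $Y$ is a solution, with $K^a=0$ for $a\le k$. Let $Y^\circ$ be the solution for $x=0$.

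\emph{Step 4. The boundary.}
The constant strategies $1,\dots,k$ are good. The solutions of Step 3 separate them, because $\Pi_0$ has nonempty interior. Staying in mode $*$ throughout $[4n+3,4n+4]$ adds $R$ to $L^\circ$. So a good strategy is outside $*$ at arbitrarily large times. By \eqref{meet}, it ends in the class of a constant strategy. Hence $\nu=k$. Numbering the classes by the constant strategies, we have $\Pi_0\subset\Pi$ almost surely.

Now let $Y\in\Sol$ have trace $\phi$, so that $Y^a_t\to\phi_a$ in $L^1$ for $a\le k$. Clearly $\osc\phi\le R$. Consider the strategy that starts from $(4n,a_n)$, moves to $*$ at time $4n+\frac12$, and moves to $j_n$ at time $4n+3$. It gives
\[
Y^{a_n}_{4n}\ge\EE_{4n}\big[Y^{j_n}_{4n+3}\big]-\kappa_n.
\]
Replacing $Y_{4n+3}$ by $Y_{4n}$ makes an error that tends to $0$ in $L^1$. Also $j_n$ is independent of $\F_{4n}$. Let $n\to\infty$ along the indices of a fixed triple $(a,p,\kappa)$. We obtain $\phi_a\ge p\cdot\phi-\kappa$. So $\phi\in\Pi_0$ almost surely, and $\Pi\subset\Pi_0$.
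\end{proof}

We finish with the case of two technologies.

\begin{thm}\label{two}
Assume $\HH$, with $m=2$ and bounded costs, and put $F_t=\int_0^t(f_r^2-f_r^1)\,dr$. Uniqueness fails if and only if there are $\delta>0$ and a local martingale $M$ with bounded jumps such that, with positive probability,
\begin{equation}\label{shadow}
-c_{21}(t)+\delta\le M_t-F_t\le c_{12}(t)-\delta\qquad\text{for all large }t.
\end{equation}
\end{thm}

\begin{proof}
As in \cite{HJ,Am}, consider $y=Y^2-Y^1$ for a solution $Y$. It stays in $[-c_{21},c_{12}]$ and satisfies
\[
dy=-dF+dK^1-dK^2+d(M^2-M^1).
\]
Here $dK^1$ is carried by $\{y=c_{12}\}$, and $dK^2$ by $\{y=-c_{21}\}$.

Suppose that uniqueness fails. By \eqref{props}, there are solutions $Y,Y'$ for which $e=y'-y$ is not identically zero. Let $N$ be the martingale part of $e$, and put $\Sigma=K^1+K^2+K'^1+K'^2$. It\^o's formula gives
\[
d(e^2)=2e_-\,dN+d[N]+2|e|\,d\Sigma.
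\]
Since $e$ is bounded, $e^2$ is a submartingale and $\EE\int_0^\infty|e|\,d\Sigma<\infty$. So $|e_t|$ converges, and its limit is positive on an event of positive probability. On that event $\Sigma_\infty<\infty$.

The midpoint $(y+y')/2$ is at distance at least $|e|/2$ from both barriers. It equals $M'-F+A$, where $M'$ is a martingale with bounded jumps and $A$ converges on $\{\Sigma_\infty<\infty\}$. Choose $\delta>0$ and a rational $q$ such that, with positive probability, $\lim|e_t|>6\delta$ and $|A_\infty-q|<\delta$. Then $M=M'+q$ satisfies \eqref{shadow}.

Conversely, assume \eqref{shadow} and put $x=M-F$. For some integer $k$, the stopping time
\[
\tau=\inf\{t\ge k:\ x_t\notin[-c_{21}(t)+\delta,\ c_{12}(t)-\delta]\}
\]
is infinite with positive probability. Let $k\le n<T$ be integers. Let $Y^\pm$ be the solutions on $[0,T]$ with terminal values $(0,(x_T\pm\delta)1_{\{\tau>T\}})\in\Q_T$, and put $e^\pm=y^\pm-(x\pm\delta)$.

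On $[k,\tau)$, the processes $x\pm\delta$ lie between the barriers. So the reflection terms of $Y^\pm$ satisfy $e^\pm(dK^1-dK^2)\ge0$ there. On $\{\tau>n\}$, the process $(e^\pm_{t\wedge\tau})^2$, $n\le t\le T$, is bounded by a constant $\Lambda$ independent of $n$ and $T$. By It\^o's formula it is a submartingale. Its final value is zero on $\{\tau>T\}$. Therefore
\[
(e_n^\pm)^2\le\Lambda\,\PP(\tau<\infty\,|\,\F_n)\qquad\text{on }\{\tau>n\}.
\]
By L\'evy's zero--one law, we can fix $n$ such that, with positive probability, $\tau>n$ and the right side is at most $\delta^2/4$. On that event, $y_n^+-y_n^-\ge\delta$ for every $T$. Thus \eqref{turnpike} fails, and Corollary \ref{forget} concludes the proof.
\end{proof}

For instance, under the hypotheses of Theorem \ref{two}, uniqueness holds whenever $|F_t|\to\infty$ almost surely. Indeed, a local martingale with bounded jumps has probability zero of tending to $+\infty$ or to $-\infty$.

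\section{Appendix}

\begin{proof}[Proof of Proposition \ref{finite}]
Proposition \ref{verif} gives \eqref{bellman} for any solution and any starting time. This proves that the solution is unique.

For existence we follow the iteration of \cite{DHP}. Put $Y_t^{(0),i}=\EE_t[\xi^i+\int_t^Tf^i_r\,dr]$. Let $Y^{(n+1),i}+\int_s^\cdot f^i_r\,dr$ be the Snell envelope of
\[
U^i_t(Y^{(n)})=\int_s^tf^i_r\,dr+O_t^i(Y^{(n)})1_{\{t<T\}}+\xi^i1_{\{t=T\}}.
\]
By induction, and since the costs are nonnegative,
\[
Y^{(n),i}_t\le Y_t^{(n+1),i}\le\EE_t\Big[|\xi|+\int_t^T|f_r|\,dr\Big].
\]
Let $Y$ be the limit. An increasing limit of c\`adl\`ag supermartingales with such a bound is a c\`adl\`ag supermartingale \cite[VI.18]{DM}. So $Y^i+\int_s^\cdot f^i_r\,dr$ is a c\`adl\`ag supermartingale of class (D) above $U^i(Y)$. Any other c\`adl\`ag supermartingale above $U^i(Y)$ dominates all the iterates. It is therefore the Snell envelope of $U^i(Y)$.

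Since $\xi\in\Q_T$, we have $Y^i\ge O^i(Y)$ on all of $[s,T]$. Theorem \ref{classical} gives the decomposition in \eqref{system}, with $K^i$ predictable and $(Y^i_{t-}-O^i_{t-}(Y))\,dK^i_t=0$.

It remains to show that $K^i$ is continuous. For a predictable time $\sigma\in(s,T]$,
\[
\Delta K_\sigma^i=Y^i_{\sigma-}-\EE[Y^i_\sigma\,|\,\F_{\sigma-}].
\]
Where this is positive, there is $j\ne i$ with $Y_{\sigma-}^i=Y_{\sigma-}^j-c_{ij}(\sigma)$. The cost $c_{ij}(\sigma)$ is $\F_{\sigma-}$-measurable, so
\[
\EE[Y_\sigma^i\,|\,\F_{\sigma-}]\ge\EE[Y_\sigma^j\,|\,\F_{\sigma-}]-c_{ij}(\sigma).
\]
Hence $\Delta K^j_\sigma\ge\Delta K^i_\sigma>0$. Repeating the argument from $j$ produces a loop of zero cost, contrary to $\HH$. Thus $K^i$ is continuous. Since $Y$ has only countably many jumps, the last condition in \eqref{system} follows.
\end{proof}

\end{document}
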